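\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Db}{\overline{\mathcal{D}}}
\newcommand{\Dh}{\widehat{\mathcal{D}}}
\newcommand{\Dt}{\widehat{\mathcal{D}}_{\mathrm{tail}}}
\newcommand{\Di}{\widehat{\mathcal{D}}_{\mathrm{iter}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dt}{{\delta t}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal diffusion matrix estimation from two population snapshots\\ at a fixed time gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
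\maketitle

\begin{abstract}
Destructive experiments such as single-cell sequencing record a population at a few well separated times, with at best a rough estimate of its velocity field.
Forrow built an estimator of the mean diffusion matrix from such data. Its consistency guarantee requires both the time gap $\dt$ and the velocity error $\epsilon$ to vanish, and he asked whether the gap can remain finite.
We show that neither has to vanish when the diffusion matrix is constant and positive definite, the initial population is sub-Gaussian, and the drift is Lipschitz and nonresonant.
At a fixed gap, the minimax error with $n$ samples is then of order $n^{-1/2}+\epsilon/\sqrt{\log(e+\epsilon\sqrt n)}$.
Nonresonance is automatic for isotropic diffusion, and holds at every gap for models with linear degradation and bounded interactions.
Counterexamples show that rotation or heavier tails can destroy identifiability.
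For diffusion that varies in state and time, we find the minimax rate jointly in $n$, $\dt$, $\epsilon$ and the size of the variation. Forrow's rate is its worst case.
\end{abstract}

\section{Introduction}
Many biological systems can be observed only as populations.
A sequencing experiment reports the states of thousands of cells, but each cell is seen once, and successive samples may be days apart.
To predict what a cell will become, we need to know how much of its motion between those samples is random.

Two features of the experiments make this hard.
The time gap is set by the protocol and does not shrink when more cells are sequenced.
Velocity measurements depend on models of transcription, and their systematic errors do not shrink either~\cite{Gorin2022}.
A useful estimator of the noise level should keep improving with the sample size in spite of both.
This paper constructs such an estimator and proves that its rate is optimal.

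\subsection{Background}
We model the state $X(t)\in\R^d$ by the stochastic differential equation (SDE)
\begin{equation}
\dd X(t)=v(X(t),t)\dd t+\sigma(X(t),t)\dd B(t),\qquad \D=\tfrac12\sigma\sigma^\top .
\label{e:SDE}
\end{equation}
The data are $n$ samples from the law $p_0$ of $X(0)$ and $n$ samples from the law $p_1$ of $X(\dt)$, all independent, together with a field $\hat v$ satisfying $\|\hat v-v\|_\infty\le\epsilon$.
The target is $\Db=\E[\D(X(0),0)]$.

Our starting point is the work of Forrow~\cite{Forrow2024}.
He moves the first sample by one Euler step along $\hat v$ and compares its covariance with that of the second sample.
Under moment assumptions on the state and on the coefficients, his Theorem~1 bounds the error of the resulting estimator by
\begin{equation}
O(\epsilon+\dt)+O_p\left(\frac{1}{\dt\sqrt n}\right).
\label{e:forrow}
\end{equation}
Even for constant $\D$ and exact velocities, this is at best $n^{-1/4}$, and it does not vanish at a fixed gap.
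Forrow lists the need for accurate velocities and for a small gap as limitations, and leaves consistency at finite $\dt$ as an open question.

Later work has mostly asked what the marginals identify when no velocities are available.
Guan et al.\ treat linear SDEs~\cite{Guan2024} and gradient drifts with scalar diffusion~\cite{Guan2025}.
The main theorem of~\cite{Guan2025} uses the marginals over a whole time interval; three randomly timed marginals suffice among countably many candidate models.
Yu and Li~\cite{Yu2026} allow nonlinear drift and state-dependent diffusion, again with a time interval of marginals, for a comeager set of initial densities.
These identifiability theorems do not give an error rate for two snapshots.

Other methods work with finitely many times.
Berlinghieri et al.~\cite{Berlinghieri2025} fit drift and volatility by matching distributions, and point out that the fit need not be unique.
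Nguyen and Malysheva~\cite{Nguyen2026} estimate the drift for known diffusion from trapezoidal moment equations, which leave a bias of order $\dt^2$.
Lin and Lin~\cite{Lin2026} recover a scalar diffusivity in the heat equation from one final state at any prescribed time.
Like us, they use a large exponential parameter to dominate a remainder, but theirs belongs to a boundary input designed by the experimenter.

Our construction borrows several ideas.
Estimating a Gaussian variance from the growth of a Laplace transform, at a logarithmic rate, appears in Matias's work on deconvolution~\cite{Matias2002}.
We tune the estimator by Lepski's method~\cite{Lepski1991} and remove bias by simulation, as in indirect inference~\cite{Gourieroux1993}.
The proofs use the control representation of exponential moments~\cite{Boue1998,Fleming1978} and Ekeland's variational principle~\cite{Ekeland1974}.
The main new ingredient is a global Lipschitz stability estimate for the diffusion matrix (Lemma~\ref{l:stability}), which holds uniformly in the starting point and does not require a short gap.

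\subsection{Paper outline}
Section~\ref{s:theory} explains why the tails of a population carry information about diffusion (\S\ref{s:tails}) and gives two obstacles to identifiability at a finite gap (\S\ref{s:rotation}, \S\ref{s:heavy}).
The estimator and the main theorem are in \S\ref{s:main}.
Section~\ref{s:examples} verifies the nonresonance condition for three families of drifts, and Section~\ref{s:conclusion} discusses limitations.
The longer proofs are in the supplement.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\nabla v=(\partial_jv_i)_{ij}$ for the spatial Jacobian.
The empirical measures of the two samples are $\hat p_0$ and $\hat p_1$, and $p(f)=\int f\dd p$.

\section{Theory}
\label{s:theory}

\subsection{Relevance of tails for diffusion estimation}
\label{s:tails}
Take $d=1$ and constant $\D\ge0$, and suppose we know only that $|v|\le\epsilon$.
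The drift moves a particle by at most $\epsilon\,\dt$, so for $r>0$
\begin{equation}
\left|\log\E e^{rX(\dt)}-\log\E e^{rX(0)}-\D\,\dt\,r^2\right|\le\epsilon\,\dt\,r
\label{e:toy}
\end{equation}
whenever these moments are finite.
Diffusion contributes at order $r^2$ and drift at order $r$. The two moments therefore determine $\D$ to within $\epsilon/r$.
A sub-Gaussian sample allows $r$ of order $\sqrt{\log n}$, which gives consistency without accurate velocities.

To reach the rate $n^{-1/2}$ when the velocities are accurate, we must keep $r$ bounded and compute the contribution of the drift from the model.
For nonlinear $v$, that contribution depends on $\D$.
A direct pathwise bound on its derivative in $\D$ is of order $r^2$, which would be enough to cancel the signal.
The central step of our proof shows that a bounded part of the drift, however large, costs only $O(r^{3/2})$.

\subsection{Nonidentifiability from rotation}
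\label{s:rotation}
An unbounded drift can cancel the signal.
In $d=2$, let $v(x)=(\pi/\dt)(-x_2,x_1)$, which makes half a turn between the snapshots. For constant $\D$,
\[
X(\dt)=-X(0)+\mathcal N\big(0,\dt\tr(\D)I\big),
\]
with independent summands. Only the trace of $\D$ can be identified, whatever the initial law.
This is a form of the aliasing familiar from sampled linear systems~\cite{Phillips1973,Nguyen2026}.

We exclude it as follows.
Fix a linear space $\HH$ of symmetric matrices containing $I$.
The default is the space of all symmetric matrices; $\HH=\R I$ corresponds to isotropic diffusion.
A set $\K$ of $d\times d$ matrices is \emph{$\kappa$-nonresonant} if for each $H\in\HH$ there are a unit vector $\nu$ and a sign $s=\pm1$ such that
\begin{equation}
\frac{s}{\dt}\int_0^{\dt}y(t)^\top Hy(t)\dd t\ge\kappa\|H\|
\quad\text{whenever}\quad
\dot y=-A(t)^\top y,\quad y(\dt)=\nu,
\label{e:nonres}
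\end{equation}
for a continuous path $A(t)\in\K$.
A drift $v$ is \emph{nonresonant} if it differs by a bounded field from a field whose Jacobians lie in a bounded $\kappa$-nonresonant set, for some $\kappa>0$.
The condition concerns only the behavior of $v$ at large scales. In particular, it does not rule out multiple stable states or limit cycles.

\subsection{Nonidentifiability from heavier tails}
\label{s:heavy}
A second obstacle appears already in one dimension, where nothing can rotate.

\begin{proposition}
\label{p:heavy}
For every $\dt>0$ there are a smooth drift $v:\R\to\R$, bounded together with all its derivatives, a constant $D_1>0$, and an initial law with $\E e^{|X(0)|/9}<\infty$, such that $\D=0$ and $\D=D_1$ give the same law of $X(\dt)$.
\end{proposition}

The proof is in \S\ref{s:heavy_proof}.
By Eq.~\eqref{e:toy}, no such example has a sub-Gaussian initial law.
Both this example and the rotation satisfy the assumptions of~\cite{Forrow2024}.
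Under those assumptions alone, then, no estimator is consistent at a fixed gap, even with exact velocities and constant diffusion.

\subsection{Identifiability from exponential moments}
\label{s:main}
Fix $0<\lambda\le1/2$ and let
\[
\Theta_+=\{D=D^\top:0\preceq D\preceq\lambda^{-1}I\},\qquad
\Theta=\{D\in\HH\cap\Theta_+:D\succeq\lambda I\}.
\]
For a field $w$ and a constant matrix $D$, let $P^{w,D}f(x)$ be the expectation of $f$ at time $\dt$ under the SDE with drift $w$ and diffusion matrix $D$, started from $x$ at time $0$.
With $f_\theta(x)=e^{\theta\cdot x}$, we match exponential moments on a sphere of radius $\sqrt k$:
\begin{equation}
\Dh_k\in\argmin_{D\in\Theta}\ \max_{|\theta|=\sqrt k}\left|\log\hat p_0\big(P^{\hat v,D}f_\theta\big)-\log\hat p_1(f_\theta)\right| .
\label{e:Dk}
\end{equation}
The data choose the integer $k$. Given a failure probability $\xi\in(0,1)$, put $b_j=e^{C_*j}/(\dt\sqrt{n\xi})$ and
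\begin{equation}
\Dt=\Dh_{\hat k},\qquad
\hat k=\min\big\{k\ge k_0:\|\Dh_k-\Dh_j\|\le4b_j\text{ for all }j\ge k\big\}.
\label{e:lepski}
\end{equation}
The constants $k_0$ and $C_*$ are fixed in the proof.
Since $\Theta$ is bounded, only $O(\log n)$ indices need to be examined.

If $\D$ varies with the state, its value in the tails may differ from $\Db$.
We can return to the bulk of the population with a second-moment correction,
\begin{equation}
\Psi(D)=D+\frac1{2\,\dt}\left(\hat p_1(F)-\hat p_0\big(P^{\hat v,D}F\big)\right),\qquad F(x)=xx^\top .
\label{e:Psi}
\end{equation}
Forrow's estimator is $\Psi(0)$ with covariances in place of second moments and an Euler step in place of the flow.
Let $\omega$ bound the variation of $\D$, as in the theorem below. Our estimator is
\[
\Dh=\Dt\quad\text{if }\omega\le\epsilon,\qquad\qquad \Dh=\Psi(\Dt)\quad\text{if }\omega>\epsilon .
\]
It uses $\epsilon$ and $\omega$ only through this comparison. For constant diffusion, $\epsilon$ need not be known.

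\begin{theorem}
\label{t:main}
Let $0<\dt\le T$, $\epsilon\ge0$ and $0\le\omega\le1$.
Suppose that $X(0)$ is sub-Gaussian, that $v$ is nonresonant with bounded first and second spatial derivatives, and that $\|\hat v-v\|_\infty\le\epsilon$.
Suppose also that, for some unknown $D_0\in\Theta$, the function $\D-D_0$, its time derivative and its first two spatial derivatives are bounded by $\omega$.
These hypotheses are stated in full as Assumptions~\ref{a:drift}--\ref{a:nonres}. Define
\begin{equation}
\rho(N)=\frac1N+\frac{\epsilon}{\sqrt{\log(e+\epsilon N)}}+\min(\epsilon,\omega)+\omega\,\dt .
\label{e:rate}
\end{equation}
\begin{enumerate}
\item[(a)] With probability at least $1-\xi$,
\[
\|\Dh-\Db\|\le C\rho\big(\dt\sqrt{n\xi}\big).
\]
\item[(b)] If $\epsilon\le1$, then for every estimator $\widetilde\D$ there is a model satisfying the assumptions under which, with probability at least $1/4$,
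\[
\|\widetilde\D-\Db\|\ge c\min\big\{1,\rho(\dt\sqrt n)\big\}.
\]
\end{enumerate}
The constants $C,c>0$ do not depend on $n$, $\dt$, $\epsilon$, $\omega$ or $\xi$.
When $\omega=0$, part (a) remains true if the derivative bounds on $v$ are replaced by a Lipschitz bound.
\end{theorem}

Part (a) is proved in \S\ref{s:upper} and part (b) in \S\ref{s:lower}.
Three cases show how Eq.~\eqref{e:rate} compares with Eq.~\eqref{e:forrow}.
For constant diffusion and exact velocities, the error is $O_p(n^{-1/2})$ at a fixed gap, and $T$ may be arbitrarily large.
For constant diffusion and a velocity error that stays fixed, the estimator is still consistent, at the optimal rate $(\log n)^{-1/2}$.
For $\omega=1$ and $\epsilon\le1$ the two rates agree, so part (b) also shows that Forrow's bound is optimal when the diffusion varies at order one.

If the gap is below a fixed threshold, the correction alone removes the time bias for constant diffusion.
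Let $\Pi$ clip the eigenvalues of a symmetric matrix to $[0,\lambda^{-1}]$, and let $\Di$ be the result of applying $\Pi\circ\Psi$ to the zero matrix $\lceil\log_2n\rceil$ times.

\begin{theorem}
\label{t:short}
Suppose Assumptions~\ref{a:drift}--\ref{a:velocity} hold with $\epsilon\le1$, and $\E|X(0)|^4\le2R^4$.
There is a threshold $\dt_0>0$, independent of $n$, $\epsilon$, $\omega$ and $\xi$, such that for $\dt\le\dt_0$, with probability at least $1-\xi$,
\[
\|\Di-\Db\|\le C\left(\epsilon+\omega\,\dt+\frac1{\dt\sqrt{n\xi}}\right).
\]
\end{theorem}

This version needs only four moments and allows singular $\D$. It is proved together with Theorem~\ref{t:main}(a).

\section{Examples}
\label{s:examples}
We now check Eq.~\eqref{e:nonres} for three families.
In each, $v=a+b$ with $b$ bounded and $\|\nabla a\|\le L$.
The solutions in Eq.~\eqref{e:nonres} then satisfy $e^{-L\dt}\le|y(t)|\le e^{L\dt}$.
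Unless stated otherwise, $\HH$ is the space of all symmetric matrices.

\subsection{Linear drift with bounded interactions}
Let $a(x)=Ax$, where $A$ has eigenvalues $\alpha_1,\dots,\alpha_d$, and take $\K=\{A\}$.
The time average in Eq.~\eqref{e:nonres} is $\nu^\top\mathcal S(H)\nu$, where
\[
\mathcal S(H)=\frac1{\dt}\int_0^{\dt}e^{tA}He^{tA^\top}\dd t .
\]
Thus $\K$ is nonresonant exactly when $\mathcal S$ is invertible.
The eigenvalues of $\mathcal S$ on symmetric matrices are $\dt^{-1}\int_0^{\dt}e^{t(\alpha_j+\alpha_k)}\dd t$ for $j\le k$, so the criterion is
\begin{equation}
(\alpha_j+\alpha_k)\,\dt\notin2\pi i\,(\mathbb Z\setminus\{0\})\qquad\text{for all }j,k.
\label{e:spectral}
\end{equation}
This is also necessary for consistent estimation over the family.
If $b=0$, the law of $X(\dt)$ depends on a constant $\D$ only through $\mathcal S(\D)$. Hence $I$ and $I+H$ give the same data for any small $H\in\ker\mathcal S$.

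If $A$ has real eigenvalues, Eq.~\eqref{e:spectral} always holds, and by continuity one $\kappa$ works for all $\dt\le T$.
This covers gene network models with saturating production and linear degradation, as well as the double-well example of~\cite{Forrow2024}.

\subsection{Nonlinear cascades with bounded feedback}
Suppose each $a_i$ depends only on $x_1,\dots,x_i$ and $t$, and let $\K$ be the set of lower triangular matrices of norm at most $L$.
We claim that $\K$ is nonresonant at every gap $\dt\le T$, with $\kappa$ depending only on $d$, $L$ and $T$.

Let $y^{(j)}$ be the solution whose terminal value is the $j$th basis vector.
Its coordinates after the $j$th vanish, and $y^{(j)}_j\ge e^{-LT}$.
Given $H$ with $\|H\|=1$, let $k$ be minimal such that the leading $k\times k$ block of $H$ is nonzero.
Let $j\le k$ be minimal with $H_{jk}\ne0$, and let $s$ be the sign of $H_{jk}$. Then
\[
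s\,y^{(j)\top}Hy^{(k)}=|H_{jk}|\,y^{(j)}_jy^{(k)}_k\ge|H_{jk}|e^{-2LT}.
\]
If $j=k$, take $y=y^{(k)}$.
If $j<k$, then $y^{(j)\top}Hy^{(j)}=0$, and $y=y^{(j)}+\eta y^{(k)}$ satisfies
\[
s\,y^\top Hy\ge2\eta|H_{jk}|e^{-2LT}-\eta^2e^{2LT}>0
\]
for small $\eta>0$.
After normalizing the terminal value, we have in both cases a positive lower bound independent of $t$, $\dt$ and $A(\cdot)$.
The same $\nu$ and $s$ give half that bound in a neighborhood of $H$.
Compactness of the unit sphere proves the claim.

\subsection{Arbitrary Lipschitz drift}
Let $\K$ be the set of all matrices of norm at most $L$.
For isotropic diffusion, $\HH=\R I$, Eq.~\eqref{e:nonres} holds with $\kappa=e^{-2LT}$.
A positive scalar diffusivity can therefore be estimated at rate $n^{-1/2}$ for every known Lipschitz drift, every sub-Gaussian initial law and every gap.

For the full matrix, $L\,\dt\le\pi/4$ is sufficient.
Choose an eigenvector $\nu$ with $s\,\nu^\top H\nu=\|H\|$.
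The angle $\vartheta(t)$ between $y(t)$ and $\nu$ is at most $L(\dt-t)$, and $s\,y^\top Hy\ge\|H\||y|^2\cos2\vartheta$.
Averaging in $t$ gives $\kappa=(2/\pi)e^{-\pi/2}$.
By \S\ref{s:rotation}, the threshold $\pi/4$ cannot be raised to $\pi$.

\section{Conclusion}
\label{s:conclusion}
Under the conditions of Theorem~\ref{t:main}, neither a finite time gap nor a bounded velocity error prevents consistent estimation of a constant diffusion matrix.
The error that remains as $n\to\infty$ is of order $\min(\epsilon,\omega)+\omega\,\dt$, and it disappears when the diffusion does not vary.

The results have three limitations.
First, our hypotheses are stronger than Forrow's.
Sections~\ref{s:rotation} and~\ref{s:heavy} show that some strengthening is necessary, but we have also excluded superlinear drifts, and we know that nonresonance is necessary only for the first family in Section~\ref{s:examples}.
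Second, the constants in Theorem~\ref{t:main} may be very large, and exponential moments are sensitive to outliers.
We have not tested the estimators on data.
Third, the target is the mean diffusion matrix. We do not address recovery of the function $\D(x,t)$.

\section{Supplement}
\subsection{Proof of Theorems~\ref{t:main}(a) and~\ref{t:short}}
\label{s:upper}
Section~\ref{s:assumptions} lists the assumptions.
Section~\ref{s:statement} gives separate bounds for the two forms of the estimator and derives them from four lemmas.
Those lemmas, proved in Sections~\ref{s:model}--\ref{s:correction}, cover model error, stability, sampling error and the second-moment correction.

\subsubsection{Assumptions}
\label{s:assumptions}
Fix $T>0$, $L,M\ge1$, $R\ge2\sqrt d$ and $0<\kappa\le1$.
The letters $C$ and $c$ denote positive constants that depend only on $d,T,L,M,R,\lambda,\kappa$ and may change between lines.
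Throughout, $0<\dt\le T$ and $0\le\omega\le1$, and all bounds hold on $\R^d\times[0,\dt]$.

\begin{assumption}
\label{a:drift}
The functions $v$, $\nabla v$ and $\nabla^2v$ are continuous, and $|v(0,t)|$, $\|\nabla v\|$ and $\|\nabla^2v_i\|$ are at most $L$.
\end{assumption}

\begin{assumption}
\label{a:diffusion}
The coefficient $\sigma$ is continuous and locally Lipschitz in $x$, and $\D(x,t)\in\Theta_+$.
For some constant matrix $D_0$, the functions $\D-D_0$, $\partial_t\D$, $\partial_j\D$ and $\partial_j\partial_k\D$ are continuous and have norm at most $\omega$.
\end{assumption}

\begin{assumption}
\label{a:velocity}
The field $\hat v$ is continuous and locally Lipschitz in $x$, and $|\hat v-v|\le\epsilon$.
It may depend on the samples, and no bound on its Lipschitz constants is required.
\end{assumption}

\begin{assumption}
\label{a:tails}
$D_0\in\Theta$ and $\E\exp(|X(0)|^2/R^2)\le2$. In particular, $\E|X(0)|^4\le2R^4$.
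\end{assumption}

\begin{assumption}
\label{a:nonres}
There is a field $a$, with $a$ and $\nabla a$ continuous, such that $|v-a|\le M$ and $\nabla a$ takes values in a $\kappa$-nonresonant set of matrices of norm at most $L$.
\end{assumption}

\subsubsection{Theorem statement}
\label{s:statement}
In the rest of \S\ref{s:upper}, $N=\dt\sqrt{n\xi}$. The following result contains Theorem~\ref{t:main}(a).

\begin{theorem}
\label{t:long}
Under Assumptions~\ref{a:drift}--\ref{a:nonres}, with probability at least $1-\xi$,
\begin{equation}
\|\Dt-\Db\|\le C\left(\omega+\frac1N+\frac{\epsilon}{\sqrt{\log(e+\epsilon N)}}\right)
\label{e:tail_bound}
\end{equation}
and, if $\epsilon\le1$,
\begin{equation}
\|\Psi(\Dt)-\Db\|\le C\left(\epsilon+\omega\,\dt+\frac1N\right).
\label{e:corrected_bound}
\end{equation}
If $\omega=0$, Eq.~\eqref{e:tail_bound} still holds when Assumption~\ref{a:drift} is weakened to: $v$ is continuous, $L$-Lipschitz in $x$, and $|v(0,t)|\le L$.
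\end{theorem}

\begin{proof}
Take $k_0$ from Lemma~\ref{l:stability}, and let $\eta_k$ be the sampling error defined in Lemma~\ref{l:sampling}.
We first show that
\begin{equation}
\|\Dh_k-D_0\|\le C_1\left(\omega+\frac\epsilon{\sqrt k}+\frac{\eta_k}{\dt}\right)\qquad\text{for all }k\ge k_0.
\label{e:fixed_k}
\end{equation}
If $\eta_k>1/2$, this holds because $\Theta$ is bounded and $\dt\le T$. Suppose $\eta_k\le1/2$, and put $\Lambda(\theta,D)=\log\hat p_0(P^{v,D}f_\theta)$.
For $|\theta|=\sqrt k$, the definition of $\eta_k$ and the second bound of Lemma~\ref{l:model} give
\[
|\Lambda(\theta,D_0)-\log\hat p_1(f_\theta)|\le2\eta_k+C\omega\,\dt\,k .
\]
By the first bound of that lemma, replacing $v$ with $\hat v$ changes $\Lambda$ by at most $C\epsilon\,\dt\sqrt k$.
Since the objective in Eq.~\eqref{e:Dk} is no larger at $\Dh_k$ than at $D_0$, the triangle inequality gives
\[
\max_{|\theta|=\sqrt k}|\Lambda(\theta,\Dh_k)-\Lambda(\theta,D_0)|\le4\eta_k+C\omega\,\dt\,k+C\epsilon\,\dt\sqrt k .
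\]
Lemma~\ref{l:stability} holds for all $x$ with the same $\theta$ and $s$, so we can exponentiate it and integrate against $\hat p_0$.
The left side is therefore at least $\frac\kappa2\dt\,k\|\Dh_k-D_0\|$, which proves Eq.~\eqref{e:fixed_k}.

By Lemma~\ref{l:sampling} and Markov's inequality, we can fix $C_*$ so that $C_1\eta_k/\dt>b_k$ has probability at most $2^{-k-1}\xi$ for each $k\ge1$.
With probability at least $1-\xi/2$, none of these events occurs. In that case
\[
\|\Dh_k-D_0\|\le\beta_k+b_k\quad\text{for all }k\ge k_0,\qquad\beta_k=C_1(\omega+\epsilon/\sqrt k).
\]
Let $k^*$ be the first $k\ge k_0$ with $\beta_k\le b_k$.
For $j\ge k^*$ we have $\|\Dh_j-D_0\|\le2b_j$.
Hence $\hat k\le k^*$, and Eq.~\eqref{e:lepski} with $j=k^*$ gives $\|\Dt-D_0\|\le6b_{k^*}$.
If $k\ge k^*$, then $b_{k^*}\le b_k$.
If $k_0\le k<k^*$, then $b_{k^*}=e^{C_*}b_{k^*-1}\le e^{C_*}\beta_{k^*-1}\le e^{C_*}\beta_k$.
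Thus
\[
\|\Dt-D_0\|\le C(\beta_k+b_k)\qquad\text{for every }k\ge k_0.
\]
Set $z=\epsilon N$ and choose $k=k_0+\lfloor\log(e+z)/(2C_*)\rfloor$. Then
\[
\beta_k\le C\omega+\frac{C\epsilon}{\sqrt{\log(e+z)}},\qquad
b_k\le\frac{C\sqrt{e+z}}N\le\frac CN\left(1+\frac z{\sqrt{\log(e+z)}}\right).
\]
Together with $\|D_0-\Db\|\le\omega$, this is Eq.~\eqref{e:tail_bound}.
The bound on $\nabla^2v$ entered only through the second bound of Lemma~\ref{l:model}, which is trivial when $\omega=0$.

Finally, apply Lemma~\ref{l:correction} with $D=\Dt$ and insert Eq.~\eqref{e:tail_bound}. This gives Eq.~\eqref{e:corrected_bound}, with a further failure probability of at most $\xi/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:short}]
The matrix $\Pi(S)$ is a nearest point of $\Theta_+$ to $S$, and $\Db\in\Theta_+$. So $\|\Pi(S)-\Db\|\le2\|S-\Db\|$.
Take $\dt_0=1/(4C_2)$, with $C_2$ from Lemma~\ref{l:correction}. On the event of that lemma,
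\[
\|\Pi\Psi(D)-\Db\|\le\tfrac12\|D-\Db\|+2C_2(\epsilon+\omega\,\dt+1/N)\qquad\text{for all }D\in\Theta_+.
\]
After $\lceil\log_2n\rceil$ steps, the error is at most $(\lambda n)^{-1}+4C_2(\epsilon+\omega\,\dt+1/N)$. Since $1/n\le T/N$, the theorem follows.
\end{proof}

\subsubsection{Velocity and model error}
\label{s:model}
We first record some standard facts.
For $D\in\Theta_+$, let $Y=Y(x,t)$ be the value at time $\dt$ of the solution with drift $v$ and noise $(2D)^{1/2}\dd B$, started from $x$ at time $t$.
Let $\hat Y$ be the solution with drift $\hat v$ and the same noise.
Because the noise is additive, Gr\"onwall's inequality gives the pathwise bounds
\begin{equation}
|\hat Y-Y|\le C\epsilon\,\dt,\qquad\|\nabla Y-I\|\le C\dt,\qquad\|\nabla^2Y_i\|\le C\dt .
\label{e:flow}
\end{equation}
The first needs only that $v$ is Lipschitz, and only the third uses the bound on $\nabla^2v$.

Let $X'$ be a solution with drift $v$ and any diffusion matrix $\D'(x,t)\in\Theta_+$, started from $x$ at time $0$.
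Its martingale part has bounded quadratic variation, so Gr\"onwall's inequality also gives
\begin{equation}
\E\sup_t|X'_t|^4\le C(1+|x|^4),\qquad
\E\exp\Big(q\sup_t|X'_t|\Big)\le e^{C(q^2+q|x|)}\quad(q\ge1).
\label{e:moments}
\end{equation}
If $f$ is a quadratic or an exponential $f_\theta$, these bounds allow us to differentiate $u(x,t)=\E f(Y(x,t))$ twice in $x$ under the expectation.
The function $u$ is a classical solution of the backward equation $\partial_tu+v\cdot\nabla u+\tr(D\nabla^2u)=0$, and It\^o's formula yields
\begin{equation}
\E u(X'_{t'},t')-u(x,0)=\E\int_0^{t'}\tr\big((\D'-D)\nabla^2u\big)(X'_t,t)\dd t .
\label{e:duhamel}
\end{equation}
For $f=f_\theta$ we have
\[
\nabla u=\E\big[f_\theta(Y)\nabla Y^\top\theta\big],\qquad
\nabla^2u=\E\Big[f_\theta(Y)\Big(\nabla Y^\top\theta\theta^\top\nabla Y+\sum_i\theta_i\nabla^2Y_i\Big)\Big].
\]
With $r=|\theta|\ge1$, it follows that
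\begin{equation}
|\nabla\log u-\theta|\le C\dt\,r,\qquad\|\nabla^2u\|\le Cr^2u .
\label{e:u_bounds}
\end{equation}
Write $Pf(x)=\E[f(X(\dt))\mid X(0)=x]$ for the true transition operator, so that $p_1(f)=p_0(Pf)$.

\begin{lemma}[Model error]
\label{l:model}
Under Assumptions~\ref{a:drift}--\ref{a:tails}, for all $x$, all $D\in\Theta$ and all $r=|\theta|\ge1$,
\[
\left|\log\frac{P^{\hat v,D}f_\theta(x)}{P^{v,D}f_\theta(x)}\right|\le C\epsilon\,\dt\,r,
\qquad
\left|\log\frac{Pf_\theta(x)}{P^{v,D_0}f_\theta(x)}\right|\le C\omega\,\dt\,r^2 .
\]
\end{lemma}
\begin{proof}
The first bound follows from $|\hat Y-Y|\le C\epsilon\,\dt$.
For the second, take $D=D_0$ and $\D'=\D$ in Eq.~\eqref{e:duhamel}.
By Eq.~\eqref{e:u_bounds}, the function $m(t)=\E u(X'_t,t)$ satisfies $|m'|\le C\omega r^2m$.
Its endpoint values are $m(0)=P^{v,D_0}f_\theta(x)$ and $m(\dt)=Pf_\theta(x)$.
\end{proof}

\subsubsection{Stability}
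\begin{lemma}[Stability of exponential moments]
\label{l:stability}
Suppose $v$ is continuous and $L$-Lipschitz in $x$, $|v(0,t)|\le L$, and Assumption~\ref{a:nonres} holds.
There is an integer $1\le k_0\le C$ with the following property.
For all $D,D'\in\Theta$ and $r\ge\sqrt{k_0}$, there are $\theta$ with $|\theta|=r$ and $s=\pm1$ such that
\[
s\log\frac{P^{v,D'}f_\theta(x)}{P^{v,D}f_\theta(x)}\ge\frac\kappa2\,\dt\,r^2\|D'-D\|\qquad\text{for every }x\in\R^d .
\]
\end{lemma}

\begin{proof}
Put $H=D'-D$, take $\nu$ and $s$ from Eq.~\eqref{e:nonres}, and set $\theta=r\nu$.
Mollifying $v$ in $x$ at scale $\eta\le1$ preserves its Lipschitz constant and changes it by at most $L\eta$.
By the first bound in Eq.~\eqref{e:flow}, the inequality to be proved passes to the limit $\eta\to0$.
We may therefore assume that $v$ is smooth in $x$, with bounded continuous derivatives of all positive orders, and that $|v-a|\le M+L$.
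Derivatives of $v$ beyond the first are used only to justify the calculus and do not enter the constants.

\emph{Step 1: the derivative in the diffusion matrix.}
For $q\in[0,1]$, let $u_q$ be the function $u$ of \S\ref{s:model} for $f_\theta$ and $D_q=D+qH\in\Theta$.
Fix $x$ and $q$, and write $\sigma=(2D_q)^{1/2}$ and $\phi=\log u_q$. Let $Y_t$ be the corresponding process started from $x$ at time $0$.
Apply Eq.~\eqref{e:duhamel} to $u_q$ with $\D'=D_{q'}$, divide by $q'-q$, and let $q'\to q$.
The processes converge pathwise, and dominated convergence gives
\[
\partial_qu_q(x,0)=\E\int_0^{\dt}\tr\big(H\nabla^2u_q(Y_t,t)\big)\dd t .
\]
Let $Q$ be the probability measure with density $f_\theta(Y_{\dt})/u_q(x,0)$. Its density process is $u_q(Y_t,t)/u_q(x,0)$.
With $Z_t=\nabla\phi(Y_t,t)$, we obtain
\begin{equation}
\partial_q\log u_q(x,0)=\E_Q\int_0^{\dt}Z_t^\top HZ_t\dd t+\E_Q\int_0^{\dt}\tr\big(H\nabla^2\phi(Y_t,t)\big)\dd t .
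\label{e:derivative}
\end{equation}
By Eq.~\eqref{e:u_bounds}, $|Z_t-\theta|\le C\dt\,r$.
The density process is the stochastic exponential of $\int\sigma Z\cdot\mathrm dB$, so Girsanov's theorem gives a $Q$-Brownian motion $W$ with
\[
\dd Y_t=\big(v(Y_t,t)+\sigma^2Z_t\big)\dd t+\sigma\dd W_t .
\]
In terms of $\phi$, the backward equation reads
\begin{equation}
\partial_t\phi+v\cdot\nabla\phi+\tr(D_q\nabla^2\phi)+\tfrac12|\sigma\nabla\phi|^2=0,\qquad\phi(x,\dt)=\theta\cdot x .
\label{e:HJB}
\end{equation}

\emph{Step 2: the Hessian term.}
Differentiating Eq.~\eqref{e:HJB} in $x$ and applying It\^o's formula gives the adjoint equation
\[
\dd Z_t=-\nabla v(Y_t,t)^\top Z_t\dd t+\nabla^2\phi(Y_t,t)\,\sigma\dd W_t .
\]
Both $Z_{\dt}-Z_0$ and the integral of the first term on the right have norm at most $C\dt\,r$. So does the stochastic integral.
The It\^o isometry and $\sigma^2\succeq2\lambda I$ then give $\E_Q\int_0^{\dt}\|\nabla^2\phi\|^2\dd t\le C(\dt\,r)^2$.
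By the Cauchy--Schwarz inequality and $\dt\le T$,
\begin{equation}
\E_Q\int_0^{\dt}\big|\tr\big(H\nabla^2\phi(Y_t,t)\big)\big|\dd t\le C\|H\|\,\dt\,r .
\label{e:hessian}
\end{equation}

\emph{Step 3: a deterministic control problem.}
Let $\|\cdot\|_2$ be the norm of $L^2([0,\dt];\R^d)$. For $h$ in this space, define
\[
\dot z^h=a(z^h,t)+\sigma h,\quad z^h_0=x,\qquad G(h)=\theta\cdot z^h_{\dt}-\tfrac12\|h\|_2^2 .
\]
We show that the random path $\sigma Z$ nearly maximizes $G$.

Let $h$ be either deterministic or equal to $\sigma Z$, and let $Y^h$ solve $\dd Y^h=(v(Y^h,t)+\sigma h)\dd t+\sigma\dd W$ with $Y^h_0=x$.
It\^o's formula and Eq.~\eqref{e:HJB} give
\begin{equation}
\E_Q\left[\theta\cdot Y^h_{\dt}-\tfrac12\|h\|_2^2\right]=\phi(x,0)-\tfrac12\E_Q\int_0^{\dt}\big|h_t-\sigma\nabla\phi(Y^h_t,t)\big|^2\dd t .
\label{e:verification}
\end{equation}
The process $U=Y^h-z^h-\sigma W$ starts at zero and satisfies
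\[
|\dot U|=|v(Y^h,t)-a(z^h,t)|\le M+L+L|U|+L|\sigma W| .
\]
Hence $\E_Q|U_{\dt}|\le C\dt$, uniformly in $h$ and $x$.
Since $\E_QW_{\dt}=0$, the left side of Eq.~\eqref{e:verification} is within $C\dt\,r$ of $\E_QG(h)$.
Deterministic controls now give $\sup G\le\phi(x,0)+C\dt\,r$.
For $h=\sigma Z$ we have $Y^h=Y$ and the last term of Eq.~\eqref{e:verification} vanishes, so $\E_QG(\sigma Z)\ge\phi(x,0)-C\dt\,r$.
The deficit $\Delta=\sup G-G(\sigma Z)$ therefore satisfies
\begin{equation}
\Delta\ge0,\qquad\E_Q\Delta\le C\dt\,r .
\label{e:deficit}
\end{equation}

\emph{Step 4: the leading term.}
The functional $G$ is continuous and Gateaux differentiable. Linearizing the equation for $z^h$ shows that
\[
\nabla G(h)=\sigma y^h-h,\qquad\dot y^h=-\nabla a(z^h,t)^\top y^h,\quad y^h_{\dt}=\theta .
\]
We use Ekeland's principle~\cite{Ekeland1974} in the following form.
If $G$ is continuous, Gateaux differentiable and bounded above on a Hilbert space, and $G(h_0)\ge\sup G-\Delta$, then some $h$ satisfies $\|h-h_0\|_2\le\sqrt\Delta$ and $\|\nabla G(h)\|_2\le\sqrt\Delta$.

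Apply it to each sample path, with $h_0=\sigma Z$. The resulting $h$ satisfies $\|\sigma(Z-y^h)\|_2\le2\sqrt\Delta$.
Moreover, $y^h/r$ is one of the solutions in Eq.~\eqref{e:nonres}, and $\|Z+y^h\|_2\le Cr\sqrt{\dt}$. Thus
\begin{align*}
s\int_0^{\dt}Z^\top HZ\dd t
&\ge s\int_0^{\dt}(y^h)^\top Hy^h\dd t-\|H\|\,\|Z-y^h\|_2\|Z+y^h\|_2\\
&\ge\|H\|\left(\kappa\,\dt\,r^2-Cr\sqrt{\dt\,\Delta}\right).
\end{align*}
The first and last expressions do not involve $h$, so no measurable choice of $h$ is needed.
Take expectations, and use Eqs.~\eqref{e:deficit} and~\eqref{e:hessian} in Eq.~\eqref{e:derivative}:
\[
s\,\partial_q\log u_q(x,0)\ge\|H\|\,\dt\left(\kappa r^2-Cr^{3/2}\right).
\]
Choose $k_0$ so that $Cr^{3/2}\le\kappa r^2/2$ for $r\ge\sqrt{k_0}$. The mean value theorem in $q$ finishes the proof.
\end{proof}

\subsubsection{Sampling error}
\begin{lemma}[Empirical exponential moments]
\label{l:sampling}
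Under the hypotheses of Theorem~\ref{t:long}, for $k\ge1$ the random variable
\[
\eta_k=\max_{|\theta|=\sqrt k}\left(\left|\frac{\hat p_1(f_\theta)}{p_1(f_\theta)}-1\right|+\left|\frac{\hat p_0(P^{v,D_0}f_\theta)}{p_0(P^{v,D_0}f_\theta)}-1\right|\right)
\]
satisfies $\E\eta_k^2\le e^{Ck}/n$.
\end{lemma}
\begin{proof}
Put $r=\sqrt k$ and $g(\theta)=(\hat p_1-p_1)(f_\theta)$.
On an interval of length at least one, $\sup|g|\le\int|g|+\int|g'|$. Using this in each coordinate gives
\[
\sup_{[-r,r]^d}|g|\le\sum_{S\subseteq\{1,\dots,d\}}\int_{[-r,r]^d}|\partial_Sg(\theta)|\dd\theta,\qquad\partial_S=\prod_{i\in S}\partial_{\theta_i}.
\]
Each $\partial_Sg(\theta)$ is a centered average of $n$ independent copies of a variable bounded in absolute value by $e^{2dr|X(\dt)|}$.
Assumption~\ref{a:tails} gives $\E e^{q|X(0)|}\le2e^{q^2R^2/4}$, so Eq.~\eqref{e:moments} implies $\E|\partial_Sg(\theta)|^2\le e^{Ck}/n$.
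By Minkowski's inequality, $\E\sup|g|^2\le e^{Ck}/n$.
By Jensen's inequality, $p_1(f_\theta)\ge e^{-r\E|X(\dt)|}\ge e^{-Ck}$ when $|\theta|=r$.
This bounds the first ratio.

For the second, $P^{v,D_0}f_\theta(X(0))$ is the conditional expectation of $f_\theta(Y)$ given $X(0)$, where $Y$ is the endpoint of the process with diffusion matrix $D_0$.
Eq.~\eqref{e:moments} applies to that process too, and conditioning does not increase second moments. The same argument therefore applies.
\end{proof}

\subsubsection{Second-moment correction}
\label{s:correction}
\begin{lemma}[One correction step]
\label{l:correction}
Suppose Assumptions~\ref{a:drift}--\ref{a:velocity} hold, $\epsilon\le1$ and $\E|X(0)|^4\le2R^4$.
There is $C_2$, depending only on $d,T,L,R,\lambda$, such that with probability at least $1-\xi/2$, simultaneously for all $D\in\Theta_+$,
\[
\|\Psi(D)-\Db\|\le C_2\left(\dt\,\|D-\Db\|+\epsilon+\omega\,\dt+\frac1N\right).
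\]
\end{lemma}
\begin{proof}
Define the symmetric matrix
\[
\mathcal R_D(x)=\frac{PF(x)-P^{\hat v,D}F(x)}{2\,\dt}-\big(\D(x,0)-D\big).
\]
We claim that
\begin{equation}
\|\mathcal R_D(x)\|\le C(1+|x|)\left(\dt\,\|D-\Db\|+\epsilon+\omega\,\dt\right).
\label{e:remainder}
\end{equation}
Fix a unit vector $\nu$, and let $u$ be the function of \S\ref{s:model} for $D$ and $f(x)=(\nu\cdot x)^2$. Then
\[
\nabla^2u=2\,\E\Big[\nabla Y^\top\nu\nu^\top\nabla Y+(\nu\cdot Y)\sum_i\nu_i\nabla^2Y_i\Big],
\]
so $\|\nabla^2u(x,t)-2\nu\nu^\top\|\le C\dt(1+|x|)$ by Eqs.~\eqref{e:flow} and~\eqref{e:moments}.
We also have $\|\D-D\|\le2\omega+\|D-\Db\|$ everywhere.
Writing $\E_x$ for expectation given $X(0)=x$, Eq.~\eqref{e:duhamel} gives
\[
\left|Pf(x)-P^{v,D}f(x)-2\int_0^{\dt}\nu^\top\big(\E_x\D(X(t),t)-D\big)\nu\dd t\right|\le C\dt^2(1+|x|)\big(\omega+\|D-\Db\|\big).
\]
It\^o's formula applied to $\D$ gives $\|\E_x\D(X(t),t)-\D(x,0)\|\le C\omega\,\dt(1+|x|)$.
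Since $\epsilon\le1$, Eq.~\eqref{e:flow} gives $|P^{\hat v,D}f(x)-P^{v,D}f(x)|\le C\epsilon\,\dt(1+|x|)$.
These three bounds prove Eq.~\eqref{e:remainder}.

By the definition of $\Psi$,
\[
\Psi(D)-\Db=\frac{\hat p_1(F)-\hat p_0(PF)}{2\,\dt}+(\hat p_0-p_0)\big(\D(\cdot,0)\big)+\hat p_0(\mathcal R_D).
\]
The last factor in Eq.~\eqref{e:remainder} is bounded by a constant, and so is $p_0(|\cdot|)$.
Hence $\|\Psi(D)-\Db\|\le C(\dt\,\|D-\Db\|+\epsilon+\omega\,\dt+\zeta)$, where
\[
\zeta=\frac{\|\hat p_1(F)-\hat p_0(PF)\|}{\dt}+\big\|(\hat p_0-p_0)(\D(\cdot,0))\big\|+\big|(\hat p_0-p_0)(|\cdot|)\big|
\]
depends on neither $D$ nor $\hat v$.
Because $p_1(F)=p_0(PF)$, the fourth moment bounds give $\E\zeta^2\le C/(n\,\dt^2)$.
Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}(b)}
\label{s:lower}
Here $N=\dt\sqrt n$. We use Le Cam's two-point argument.
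If the data laws of two models are within total variation distance $1/2$, and their targets are at distance $\ell$, then any estimator has error at least $\ell/2$ with probability at least $1/4$ under one of them.
It suffices to find such a pair for each term of $\rho(N)$.

All models below have $p_0=\mathcal N(0,I)$, $\hat v=0$ and $a=0$.
The set $\{0\}$ is $1$-nonresonant, and $p_0$ satisfies Assumption~\ref{a:tails} because $R^2\ge4d$.
One member of each pair is the reference model $v=0$, $\D=I$. Its density at time $t$ is $\varphi_t=\mathcal N(0,\gamma_tI)$, with $\gamma_t=1+2t$.

\emph{The term $\omega\,\dt$.}
Take $v=0$ and $\D=(1+h(t-\dt/2))I$, with $h=\omega/(1+T)$ and $D_0=I$.
The time average of $\D$ is $I$, so the data have the reference law. The targets differ by $h\,\dt/2$.

\emph{The term $\min(\epsilon,\omega)$.}
Fix a smooth, compactly supported $g\ge0$ that is not identically zero. Take $D_0=I$ and
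\[
\D=(1+hg(x))I,\qquad v=h\frac{\nabla(g\varphi_t)}{\varphi_t}=h\left(\nabla g-\frac{gx}{\gamma_t}\right),\qquad h=c\min(\epsilon,\omega).
\]
The assumptions hold for small $c$.
Since $\nabla\cdot\big(\nabla((1+hg)\varphi_t)-v\varphi_t\big)=\nabla\cdot\nabla\varphi_t=\partial_t\varphi_t$, the density $\varphi_t$ solves the Fokker--Planck equation of this model.
That equation is uniformly elliptic with smooth bounded coefficients, so $\varphi_t$ is its unique probability solution.
The data again have the reference law, and the targets differ by $h\,p_0(g)$.

\emph{The two terms that depend on $n$.}
Take the constant matrix $\D=D_0=(1+h)I$, with $0\le h\le1$, and the drift
\[
v_i(x,t)=-h\chi(x_i)/\gamma_t .
\]
Here $\chi$ is smooth and odd with bounded derivatives, $0\le\chi'\le1$, and $\chi(x)=x$ on $[-K,K]$.
If $\chi$ were the identity, the drift would be $h\nabla\log\varphi_t$ and the marginals would be exactly $\varphi_t$.
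We bound the effect of the truncation.

View the second sample as the endpoint of a diffusion $Y$ in $\R^{nd}$ with independent coordinates, and let $Y^*$ be the version without truncation.
For a smooth, compactly supported $f:\R^{nd}\to[0,1]$, put $u(x,t)=\E[f(Y_{\dt})\mid Y_t=x]$.
Define $b_t(x)=h(x-\chi(x))/\gamma_t$ and $\psi_t(x)=b_t'(x)-xb_t(x)/\gamma_t$ for $x\in\R$.
It\^o's formula along $Y^*$ and Gaussian integration by parts give
\begin{align*}
\E f(Y^*_{\dt})-\E f(Y_{\dt})
&=-\int_0^{\dt}\E\sum_{j=1}^{nd}b_t(Y^*_{t,j})\,\partial_ju(Y^*_t,t)\dd t\\
&=\int_0^{\dt}\E\Big[u(Y^*_t,t)\sum_{j=1}^{nd}\psi_t(Y^*_{t,j})\Big]\dd t .
\end{align*}
The variables $\psi_t(Y^*_{t,j})$ are independent and centered, and $|\psi_t(x)|\le h(1+x^2)\mathbf 1_{|x|\ge K}$.
By the Cauchy--Schwarz inequality and the Gaussian tail bound, each has standard deviation at most $Che^{-K^2/(8\gamma_T)}$.
Since $0\le u\le1$, and the first sample has the same law in both models, the total variation distance from the reference data law is at most
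\begin{equation}
CNh\,e^{-K^2/(8\gamma_T)} .
\label{e:TV}
\end{equation}
The targets differ by $h$.

First choose $\chi=0$, $K=0$ and $h=c\min(1,1/N)$.
Then $v=0$, and Eq.~\eqref{e:TV} is at most $1/2$ for small $c$.

Next, fix a smooth odd $\chi_1$ with $0\le\chi_1'\le1$, such that $\chi_1'=1$ on $[-1,1]$ and $\chi_1'=0$ outside $[-2,2]$. Choose
\[
K^2=8\gamma_T\log(e+\epsilon N),\qquad\chi(x)=K\chi_1(x/K),\qquad h=c\epsilon/K .
\]
For small $c$, we have $|v|\le2\sqrt d\,hK\le\epsilon\le M$, and the first two spatial derivatives of $v$ have norm at most $1$. The assumptions therefore hold.
Eq.~\eqref{e:TV} is at most $Cc\,\epsilon N/(e+\epsilon N)\le1/2$.
This pair gives the term $\epsilon/\sqrt{\log(e+\epsilon N)}$ and completes the proof. \qed

\subsection{Proof of Proposition~\ref{p:heavy}}
\label{s:heavy_proof}
Rescaling time multiplies $v$ and $\D$ by the same constant, so it suffices to treat $D_1=1$ and one sufficiently large gap $\tau$.
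Choose a smooth odd function $v$ and a smooth even function $g$ with
\[
v(x)=\cos x-1,\qquad g(x)=x+\tfrac12\cos x\qquad\text{for }x\ge1 .
\]
Let $\Phi$ be the time-$\tau$ flow of $\dot x=v(x)$.
Since $v$ vanishes on $2\pi\mathbb Z$, the diffeomorphism $\Phi$ moves no point by more than $2\pi$, however large $\tau$ is.

With noise, particles cross these zeros and travel toward the origin.
For $x\ge1$ we have $1/2\le g'\le3/2$ and
\[
g''+vg'\le-\tfrac12\cos x-\tfrac12(1-\cos x)=-\tfrac12 .
\]
By symmetry, $V=e^{g/9}$ satisfies $V''+vV'\le(-\frac1{18}+\frac1{36})V=-V/36$ for $|x|\ge1$.
The process with $\D=1$ therefore obeys
\[
\E_xV(X(\tau))\le e^{-\tau/36}V(x)+C_3 .
\]
Since $g$ is Lipschitz, we also have $V\circ\Phi^{-1}\le C_4V$. Neither $C_3$ nor $C_4$ depends on $\tau$.

Consider the Markov chain that runs the process with $\D=1$ for time $\tau$ and then applies $\Phi^{-1}$.
Its kernel $\mathcal M$ is Feller, and $\mathcal MV\le V/2+C_3C_4$ for large $\tau$.
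Start the chain at zero. The integrals of $V$ against the Ces\`aro averages of its laws are bounded, so these averages are tight.
Any weak limit $p_0$ is invariant for $\mathcal M$ (the Krylov--Bogoliubov argument) and has $p_0(V)<\infty$. Hence $p_0(e^{|\cdot|/9})<\infty$.

Invariance says that if $X(0)\sim p_0$ and $\D=1$, then $\Phi^{-1}(X(\tau))\sim p_0$.
So $X(\tau)$ has the law of $\Phi(X(0))$, which is the law at time $\tau$ when $\D=0$. \qed

\end{document}
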